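# The bias floor of perturbed EM: a sharp constant and an exponential lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the E step of Expectation Maximization (EM) has a bias of size $\beta$, the mean field $h$ cannot in general be driven to zero. Let $\kappa$ bound the condition number of the matrix that links $h$ to the gradient of the objective function. The available bound on $\mathbb E\|h\|^2$ for Perturbed Fast Incremental EM has a bias term of at least $2\kappa^2\beta^2$. Under the usual smoothness assumptions, we reduce this term to $(\kappa+1)^2\beta^2/(4\kappa)$. We then show that this constant is optimal among all algorithms that see the model only through approximate EM maps and make a number of calls subexponential in the dimension. The lower bound holds for worst-case errors, in Gaussian latent variable models with a strongly concave log-likelihood and an explicit M step. If exact EM contracts at rate $r$ in these models, the best accuracy on $\|h\|$ at subexponential cost is of order $(1+r\sqrt\kappa)\beta$, and the sharp constant is obtained as $r\to1$. Every accuracy above $\beta$ is attainable at exponential cost. The proof hides a Brouwer fixed point problem in the bias of a contracting EM map.

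**Keywords:** Incremental EM · Biased stochastic approximation · Oracle complexity · Fixed points.

## 1 Introduction

In a curved exponential family, EM (Dempster et al., 1977) can be run in the space $\mathbb R^q$ of the sufficient statistics (Delyon et al., 1999). With $n$ examples, it looks for a root of the mean field

$$h(s)\overset{\rm def}{=}\frac1n\sum_{i=1}^n M_i(s)-s,\qquad M_i\overset{\rm def}{=}\bar s_i\circ\mathsf T,$$

where $\mathsf T$ is the M step and $\bar s_i$ is the E step for example $i$. The objective function $V$ satisfies $\dot V(s)=-B(s)h(s)$, where $B(s)$ is symmetric with spectrum in $[v_{\min},v_{\max}]$. Set

$$\kappa\overset{\rm def}{=}\frac{v_{\max}}{v_{\min}},\qquad \mathsf K\overset{\rm def}{=}\frac{\kappa+1}{2\sqrt\kappa}.$$

The number $\mathsf K^2$ is the constant in the Kantorovich inequality.

Fast Incremental EM (FIEM) was introduced by Karimi et al. (2019b) and further analyzed by Fort et al. (2021). The manuscript [P] studies its perturbed version, P-FIEM, in which every $M_i(s)$ is replaced with an approximation. In [P, Proposition 17], the second moments of the errors are damped by a negative power of $n$, but their bias is not. The squared bias enters the bound on $\mathbb E\|\dot V\|^2$ with a coefficient $C_1\ge 2v_{\max}^4/v_{\min}^2$, and the bound on $\mathbb E\|h\|^2$ with the coefficient $C_1/v_{\max}^2\ge2\kappa^2$. We ask how far these coefficients can be reduced, by a better analysis or by another algorithm.

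Our first result is that, with small step sizes, P-FIEM achieves the coefficients $v_{\max}^2$ and $\mathsf K^2$ (Theorem 1).

Our main result is a lower bound for all randomized algorithms that access the model through approximations of the maps $M_i$ (Theorem 2 and Corollary 3). Take Gaussian latent variable models in which exact EM is a contraction, and consider the target $\mathbb E\|h\|^2\le A^2\beta^2$.

- If $A>\mathsf K$, the number of calls needed is bounded independently of $q$.
- If $1<A<\mathsf K$, and the contraction rate is a constant close enough to one, it is $e^{\Theta(q)}$.
- If $A<1$, no number of calls is sufficient.

In the middle regime the approximate maps determine a solution, but finding it is expensive. A gap of this kind also occurs when exact EM is fast: at contraction rate $r$, the threshold is of order $1+r\sqrt\kappa$.

Upper bounds for biased stochastic approximation are given by Tadić and Doucet (2017), Karimi et al. (2019a) and Dieuleveut et al. (2023). Fort and Moulines (2023) treat variance-reduced EM with a biased E step. For biased derivative oracles, see Ajalloeian and Stich (2020) and Shyam and Bullins (2026). Gradient oracles correspond to $\kappa=1$, where the middle regime is empty.

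Exponential lower bounds for approximate fixed points of general Lipschitz maps go back to Hirsch et al. (1989). Babichenko (2016) extended them to randomized algorithms, and Rubinstein (2016) to the Euclidean norm. They do not apply directly here, since the exact EM map is a contraction with a Lyapunov function. To our knowledge, the reduction that transfers them to biased EM, and the resulting sharp threshold, are new.

Section 2 deals with P-FIEM and Section 3 with arbitrary algorithms. The proofs are in Section 4.

**Notations.** $\|\cdot\|$ is the Euclidean norm. For a positive definite $B$, $\langle u,v\rangle_B=\langle u,Bv\rangle$ and $\|\cdot\|_B$ is the associated norm. Gradients are written $\dot V$ or $\nabla V$. For a function with a Lipschitz gradient, bounds on the Hessian hold almost everywhere.

## 2 Perturbed FIEM with a persistent bias

### 2.1 Description of the algorithm

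We use the following standard properties of EM in the expectation space (see Fort et al., 2021).

**H1.** *Each $M_i$ is $L_i$-Lipschitz on $\mathbb R^q$, and $n^{-1}\sum_iL_i^2\le L^2$.*

**H2.** *$V$ is bounded below and $\dot V$ is $L_{\dot V}$-Lipschitz. For all $s$, $\dot V(s)=-B(s)h(s)$, where $B(s)$ is symmetric with spectrum in $[v_{\min},v_{\max}]\subset(0,\infty)$.*

P-FIEM starts from a deterministic $\widehat S^0$ and from approximations $\widetilde{\mathsf S}_{0,i}$ of $M_i(\widehat S^0)$. With a constant step size $\gamma$, iteration $k+1$ has three steps. The indices $I_{k+1}$ and $J_{k+1}$ are uniform on $\{1,\dots,n\}$ and independent of the past.

1. Draw $I_{k+1}$ and store $\widetilde{\mathsf S}_{k+1,I_{k+1}}=M_{I_{k+1}}(\widehat S^k)+\eta^{(1)}_{k+1}$. Keep the other entries of the memory.
2. Draw $J_{k+1}$ and compute $\tilde s_{k+1}=M_{J_{k+1}}(\widehat S^k)+\eta^{(2)}_{k+1}$.
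3. Set $\widehat S^{k+1}=\widehat S^k+\gamma H_{k+1}$, where
$$H_{k+1}\overset{\rm def}{=}\tilde s_{k+1}-\widehat S^k+\frac1n\sum_{i=1}^n\widetilde{\mathsf S}_{k+1,i}-\widetilde{\mathsf S}_{k+1,J_{k+1}}.$$

Let $\mathcal F_{k+1/2}$ be the history up to the end of step 1, and set $b_k\overset{\rm def}{=}\mathbb E[\eta^{(2)}_{k+1}\mid\mathcal F_{k+1/2}]$.

**H3.** *For all $k$, $\mathbb E\|b_k\|^2\le\beta^2$. The quantities $\mathbb E\|\eta^{(1)}_{k+1}\|^2$, $\mathbb E\|\eta^{(2)}_{k+1}\|^2$ and $n^{-1}\sum_i\mathbb E\|\widetilde{\mathsf S}_{0,i}-M_i(\widehat S^0)\|^2$ are at most $\sigma^2$.*

Under [P, H5] with a constant Monte Carlo batch size $m$, one can take $\beta^2=M^{(2)}_\nu/m^2$. When $\eta^{(2)}_{k+1}$ depends only on $\widehat S^k$, $J_{k+1}$ and fresh randomness, $b_k$ is the bias in [P, (39d)].

### 2.2 A general result on the error rate

Define $\Lambda\overset{\rm def}{=}L_{\dot V}/v_{\min}$ and $\Delta\overset{\rm def}{=}(V(\widehat S^0)-\inf V)/v_{\min}$.

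**Theorem 1.** *Assume H1, H2 and H3. Let $\gamma>0$ satisfy*

$$24nL^2\gamma^2\le1,\qquad c_\gamma\overset{\rm def}{=}6\Lambda\gamma+96\Lambda n^2L^2\gamma^3\le\tfrac12.$$

*Let $K$ be uniform on $\{0,\dots,K_{\max}-1\}$ and independent of the run. Then*

$$\mathbb E\|h(\widehat S^K)\|^2\le\mathsf K^2\beta^2+\mathcal R,\qquad \mathbb E\|\dot V(\widehat S^K)\|^2\le v_{\max}^2\beta^2+v_{\min}v_{\max}\mathcal R,$$

*where*

$$\mathcal R\overset{\rm def}{=}\frac{4\Delta}{\gamma K_{\max}}+36\Lambda\gamma\sigma^2+4c_\gamma\mathsf K^2\beta^2.$$

The proof is in Section 4.1. Suppose that $\mathsf K^2\beta^2\le(1-\delta)\varepsilon$ for some $\delta\in(0,1)$. Taking $\gamma$ of order $n^{-2/3}\wedge(\varepsilon/\sigma^2)$ gives $\mathbb E\|h(\widehat S^K)\|^2\le\varepsilon$ with

$$K_{\max}=O\big(1+n^{2/3}/\varepsilon+\sigma^2/\varepsilon^2\big).$$

The constant depends only on $\delta,L,\Lambda,\Delta$. The smaller bias coefficient is therefore obtained with the same dependence on $n$ as in [P].

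## 3 Error floors for arbitrary algorithms

### 3.1 Case of Gaussian latent variables

Let the latent variables be $Z_i\sim\mathcal N(\theta,\Sigma)$, where $\theta\in\mathbb R^q$ is the parameter and $\Sigma$ is fixed. Given $Z_i=z$, observation $i$ has a positive and bounded likelihood $\pi_i(z)$. The M step is $\mathsf T(s)=s$, the vector $M_i(s)$ is the posterior mean of $Z_i$ under $\theta=s$, and $B=\Sigma^{-1}$. Write $\mathsf C_i(s)$ for the posterior covariance.

Fix $n\ge1$, $\kappa\ge1$, $r\in(0,1)$, $\beta>0$ and $R\ge\sqrt\kappa\,\beta$. Let $\mathcal M_q$ be the set of these models that satisfy the following condition.

**H4.** *The condition number of $\Sigma$ is at most $\kappa$, $\|h(0)\|\le R$, and $\mathsf C_i(s)\preceq r\Sigma$ for all $i$ and $s$.*

The last inequality says that the fraction of missing information is at most $r$. The Jacobian of $M_i$ is $\mathsf C_iB$, so $M_i$ is an $r$-contraction for $\|\cdot\|_B$, and

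$$(1-r)B\preceq\nabla^2V\preceq B.\tag{1}$$

In particular, the maximum likelihood estimator is unique and exact EM converges to it geometrically. With $\widehat S^0=0$, H1 and H2 hold with

$$L\le\sqrt\kappa,\qquad\Lambda\le\kappa,\qquad\Delta\le\frac{\kappa R^2}{2(1-r)}.\tag{2}$$

A *$\beta$-approximation* of the model is a family of maps $\widetilde M_i$ such that $\sup_{i,s}\|\widetilde M_i(s)-M_i(s)\|\le\beta$. Such errors satisfy H3 with $\sigma=\beta$.

An *algorithm* knows $q,n,\kappa,r,R,\beta$, but neither $\Sigma$ nor the $\pi_i$. At each *call*, it chooses a pair $(i,s)$ and receives $\widetilde M_i(s)$. It finally returns a point $\widehat S$. All its choices are arbitrary measurable functions of a random seed and of the previous answers. This covers P-FIEM with any step sizes, stopping rule and control variate coefficients computed from this information. It also covers SPIDER-EM (Fort et al., 2020) and extrapolation schemes built on the EM maps.

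Let $N_q(A)$ be the least number of calls with which some algorithm guarantees

$$\mathbb E\|h(\widehat S)\|^2\le A^2\beta^2$$

for every model in $\mathcal M_q$ and every $\beta$-approximation.

### 3.2 The number of calls

**Theorem 2.** *There is a universal constant $C$ such that the following holds. Define*

$$A_-\overset{\rm def}{=}\max\Big\{\big(1-C\sqrt{1-r}\big)\mathsf K,\ \frac{r\sqrt\kappa}{C}\Big\},\qquad A_+\overset{\rm def}{=}\min\big\{\mathsf K,\ 1+4r\sqrt\kappa\big\},$$

*and let $A>0$.*

1. *If $A>A_+$, then $\sup_qN_q(A)<\infty$.*
2. *If $A<A_-$, there is $c>0$, depending only on $\kappa,r,A$, such that $N_q(A)\ge e^{cq}$ for all large $q$.*
3. *If $A>1$, then $N_q(A)\le ne^{c'q}$ for some $c'$ independent of $q$.*
4. *If $A<1$, then $N_q(A)=\infty$ for every $q$.*

*Item 2 remains true when the $\pi_i$ are required to be log-concave and the $\widetilde M_i$ to be Lipschitz.*

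Both $A_-$ and $A_+$ tend to $\mathsf K$ as $r\to1$. For all $r$ and $\kappa$, both $1\vee A_-$ and $A_+$ are within universal factors of $1+r\sqrt\kappa$. Thus, even if exact EM halves its error in the norm $\|\cdot\|_B$ at each iteration, an amplification of the bias of order $\sqrt\kappa$ cannot be avoided at subexponential cost.

The constant $\mathsf K$ also remains optimal when the Lipschitz constant in H1 is close to one.

**Corollary 3** (following Theorem 2)**.** *Let $\kappa\ge1$, $L>1$ and $0<A<\mathsf K$. There are $r\in(0,1)$ and $c>0$ such that the following holds for all large $q$. For every algorithm making at most $e^{cq}$ calls, there are a model in $\mathcal M_q$ with $L$-Lipschitz maps $M_i$ and a $\beta$-approximation such that $\mathbb E\|h(\widehat S)\|^2>A^2\beta^2$.*

By (2), these models satisfy H1 and H2 with constants $L,\Lambda,\Delta$ independent of $q$. Hence no dimension-free bound of the type of Theorem 1 can have a smaller coefficient than $\mathsf K^2$, whatever the algorithm. The coefficient $v_{\max}^2$ for the gradient is optimal too (see Section 4.2).

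The idea of the lower bound is as follows. Write $s=(x,y)$, and let $U$ be a random isometry from the $x$-space into the much larger $y$-space. Given a bounded Lipschitz map $f$, we build a model whose mean field at $(x,0)$ is close to

$$\big(\alpha b f(x)-\mu x,\ \ b\,Uf(x)\big).$$

The approximation deletes the second block, which is an error of size at most $b$. The algorithm then learns nothing about $U$, and it is left with the search for a point where $\|f\|$ is small. As long as $\|f(x)\|=1$, the mean field has norm at least about $b\sqrt{1+\alpha^2}$. The constraint on the condition number allows $\sqrt{1+\alpha^2}=\mathsf K$.

### 3.3 Scope of the lower bound

It is essential that the algorithm does not have the matrix $B$. With this matrix, a gradient step in the natural parameter removes the amplification.

**Proposition 4.** *Consider a model in $\mathcal M_q$ and a $\beta$-approximation. Set $s_0=0$ and $s_{k+1}=s_k+v_{\min}\Sigma\,\big(n^{-1}\sum_i\widetilde M_i(s_k)-s_k\big)$. Then*

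$$\frac1{K_{\max}}\sum_{k<K_{\max}}\|h(s_k)\|^2\le\beta^2+\frac{2\Delta}{K_{\max}}.$$

Theorem 2 therefore measures the cost of using the E step and the M step alone. The errors in its proof are worst-case errors, and we do not claim that a given sampler produces them. In the hard models, $\Sigma$ is small and its scale depends on $q$. The constant $C$ is large and has not been optimized. The exact threshold for a fixed $r$ is left open.

## 4 Proofs

### 4.1 Proof of Theorem 1

The first lemma is a perturbed form of the Kantorovich inequality.

**Lemma 5.** *Let $B$ be symmetric with spectrum in $[v_{\min},v_{\max}]$. For all $h,b\in\mathbb R^q$,*

$$\langle Bh,h+b\rangle\ge\frac{\kappa\, v_{\min}}{\kappa+1}\big(\|h\|^2-\mathsf K^2\|b\|^2\big),\qquad \langle Bh,h+b\rangle\ge\frac{\|Bh\|^2-v_{\max}^2\|b\|^2}{2v_{\max}}.$$

*Proof.* Set $u=h+b$, $\bar v=(v_{\min}+v_{\max})/2$ and $\rho=(\kappa-1)/(\kappa+1)$. Since $\|B-\bar vI\|\le\bar v\rho$,

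$$\langle Bh,u\rangle\ge\frac{\bar v}2\big(\|h\|^2+\|u\|^2-\|b\|^2-2\rho\|h\|\|u\|\big)\ge\frac{\bar v}2\big((1-\rho^2)\|h\|^2-\|b\|^2\big).$$

The first claim follows from $1-\rho^2=\mathsf K^{-2}$. The second follows from $2\langle Bh,u\rangle\ge\|h\|_B^2-\|b\|_B^2$. ∎

The rest of the proof uses the usual control of the memory in SAGA and FIEM (Reddi et al., 2016; Fort et al., 2021). Let $\phi_{k,i}$ be the iterate at which $\widetilde{\mathsf S}_{k+1,i}$ was computed, and set

$$a_k=\mathbb E\|h(\widehat S^k)\|^2,\qquad G_k=\mathbb E\|H_{k+1}\|^2,\qquad e_k=\frac1n\sum_iL_i^2\,\mathbb E\|\widehat S^k-\phi_{k,i}\|^2.$$

These quantities are finite by induction, and $e_0=0$. A bar denotes the average over $k<K_{\max}$.

*Second moment of the increment.* With $d_i=M_i(\widehat S^k)-\widetilde{\mathsf S}_{k+1,i}$, we have

$$H_{k+1}=h(\widehat S^k)+\eta^{(2)}_{k+1}+\Big(d_{J_{k+1}}-\frac1n\sum_id_i\Big).$$

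Hence $\mathbb E[H_{k+1}\mid\mathcal F_{k+1/2}]=h(\widehat S^k)+b_k$.

At each iteration, the memory error $n^{-1}\sum_i\mathbb E\|\widetilde{\mathsf S}_{k+1,i}-M_i(\phi_{k,i})\|^2$ is a convex combination of its previous value and of $\mathbb E\|\eta^{(1)}_{k+1}\|^2$. It is thus at most $\sigma^2$. This gives $n^{-1}\sum_i\mathbb E\|d_i\|^2\le2e_k+2\sigma^2$, and

$$G_k\le3a_k+9\sigma^2+6e_k.\tag{3}$$

By Young's inequality,

$$\mathbb E\|\widehat S^{k+1}-\phi_{k,i}\|^2\le\Big(1+\frac1{2n}\Big)\mathbb E\|\widehat S^k-\phi_{k,i}\|^2+4n\gamma^2(a_k+\beta^2)+\gamma^2G_k.$$

Each entry is then refreshed with probability $1/n$, independently of the past. Therefore

$$e_{k+1}\le\Big(1-\frac1{2n}\Big)e_k+L^2\gamma^2\big(4n(a_k+\beta^2)+G_k\big),$$

and $\bar e\le8n^2L^2\gamma^2(\bar a+\beta^2)+2nL^2\gamma^2\bar G$. Inserting this in (3) and using $24nL^2\gamma^2\le1$, we get

$$\bar G\le6\bar a+18\sigma^2+96n^2L^2\gamma^2(\bar a+\beta^2).\tag{4}$$

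*Descent.* Set $X=2\Delta/(\gamma K_{\max})+\Lambda\gamma\bar G$. Summing the descent inequality for $V$ gives

$$\frac1{K_{\max}}\sum_{k<K_{\max}}\mathbb E\big\langle B(\widehat S^k)h(\widehat S^k),\,h(\widehat S^k)+b_k\big\rangle\le\frac{v_{\min}X}2.$$

By Lemma 5, both claims of the theorem hold with $X$ in place of $\mathcal R$. In particular, $\bar a+\beta^2\le2\mathsf K^2\beta^2+X$, so (4) yields

$$X\le\frac{2\Delta}{\gamma K_{\max}}+18\Lambda\gamma\sigma^2+c_\gamma(2\mathsf K^2\beta^2+X).$$

Since $c_\gamma\le1/2$, we obtain $X\le\mathcal R$. ∎

### 4.2 Proof of Theorem 2, items 1, 3 and 4, and of Proposition 4

Write $\langle\cdot,\cdot\rangle_*$ and $\|\cdot\|_*$ for the scalar product and norm associated with $B/v_{\min}$. Then $\|u\|\le\|u\|_*\le\sqrt\kappa\|u\|$. Set $M=n^{-1}\sum_iM_i$ and $\widetilde M=n^{-1}\sum_i\widetilde M_i$.

*Item 1.* If $A>\mathsf K$, apply Theorem 1 with (2), taking first $\gamma$ small and then $K_{\max}$ large. Since $\mathsf K\le\sqrt\kappa$, it remains to treat the case $r\le1/2$ and $A>1+4r\sqrt\kappa$.

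Run $s_{k+1}=\widetilde M(s_k)$ from $s_0=0$. The increments $\delta_k=\|s_{k+1}-s_k\|_*$ satisfy $\delta_0\le\sqrt\kappa(R+\beta)$ and $\delta_{k+1}\le r\delta_k+2\sqrt\kappa\beta$. Hence

$$\|h(s_{k+1})\|\le\|M(s_{k+1})-M(s_k)\|+\beta\le(1+4r\sqrt\kappa)\beta+r^{k+1}\sqrt\kappa(R+\beta).$$

The right-hand side is at most $A\beta$ for some $k$ independent of $q$.

*Item 3.* By (1), the root $s_\star$ of $h$ satisfies

$$\langle h(s),s_\star-s\rangle_*\ge(1-r)\|s-s_\star\|_*^2,\qquad\|s_\star\|_*\le\frac{\sqrt\kappa R}{1-r}.$$

The ellipsoid $E=\{s:\|s-s_\star\|_*\le2\sqrt\kappa A\beta/(1-r)\}$ is therefore contained in the centered ball of radius $R'=\sqrt\kappa(R+2A\beta)/(1-r)$.

Cover this ball with at most $(1+2R'/\delta)^q$ open balls of radius $\delta=(A-1)\beta/(1+\sqrt\kappa)$. Evaluate $\widetilde M(s)-s$ at their centers, and interpolate with a subordinate partition of unity. Since $h$ is $(1+\sqrt\kappa)$-Lipschitz, this gives a continuous field $\widehat h$ with $\|\widehat h-h\|\le A\beta$ on the ball.

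On the boundary of $E$, we have $\langle\widehat h(s),s_\star-s\rangle_*>0$. By Brouwer's theorem, $\widehat h$ has a root in $E$. Any root of $\widehat h$ in the ball satisfies $\|h\|\le A\beta$, and the algorithm returns one.

*Item 4.* Let $e$ be a unit vector, and take

$$\pi_i(z)=\exp\Big(-\frac{1-r}{2r}\Big\|z\mp\frac{\beta e}{1-r}\Big\|_B^2\Big).$$

Then $\mathsf C_i=r\Sigma$ and $M_i(s)=rs\pm\beta e$. The map $s\mapsto rs$ is a $\beta$-approximation of both models. At every point $s$, the average of $\|h(s)\|^2$ over the two signs is at least $\beta^2$, which proves the claim.

If $Be=v_{\max}e$, the average of $\|\dot V(s)\|^2$ is at least $v_{\max}^2\beta^2$. Thus the coefficient $v_{\max}^2$ in Theorem 1 is optimal.

*Proposition 4.* Write $\widetilde M(s_k)-s_k=u=h(s_k)+b$. By (1) and $v_{\min}\Sigma\preceq I$,

$$V(s_{k+1})-V(s_k)\le-v_{\min}\langle h(s_k),u\rangle+\frac{v_{\min}}2\|u\|^2=-\frac{v_{\min}}2\big(\|h(s_k)\|^2-\|b\|^2\big).$$

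Summing over $k$ concludes the proof. ∎

### 4.3 A hard fixed point problem

Set $\ell=4\cdot10^5$. A map $f:\mathbb R^d\to\mathbb R^d$ is called *admissible* if it is $\ell$-Lipschitz and satisfies $\|f(x)\|\le1$ and $\langle f(x),x\rangle\le1$ for all $x$.

The next lemma is a variant of the hidden path bounds of Hirsch et al. (1989) and Rubinstein (2016); see also Lin and Sternfeld (1985). We prove it in the form needed here.

**Lemma 6.** *For all $d,N\ge1$, there is a random admissible map $f$ on $\mathbb R^d$ with the following property. If a randomized procedure evaluates $f$ at $N$ points and returns $\widehat x$, then*

$$\mathbb P(\|f(\widehat x)\|<1)\le18(N+1)^2e^{-d/20000}.$$

*Proof.* We use the spherical cap bound (Ball, 1997, Lemma 2.2). If $u$ is uniform on the unit sphere of $\mathbb R^d$, then for any fixed $x$ and $\zeta\in(0,1)$,

$$\mathbb P(\langle u,x\rangle>\zeta\|x\|)\le e^{-\zeta^2d/2}.\tag{5}$$

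*Step 1: the path.* Let $T=3N+3$, and let $u_1,\dots,u_T$ be independent and uniform on the sphere. Outside an event of probability at most $T^2e^{-d/20000}$, we have $|\langle u_i,u_j\rangle|\le1/100$ for all $i\ne j$. On the exceptional event, set $f=0$. In Steps 1 to 3, we work outside this event.

Define $p(t)=0$ for $t\le0$, $p(j)=u_j$ for $j=1,\dots,T$, and $p(t)=u_T$ for $t\ge T$. Interpolate linearly between consecutive integers. The map $p$ is 2-Lipschitz and $\|p\|\le1$. We claim that

$$\|p(t)-p(t')\|\ge\tfrac13\big(|t-t'|\wedge1\big),\qquad t,t'\in[0,T].\tag{6}$$

Indeed, $p(t)-p(t')$ is a combination of at most four of the $u_j$. If $w$ is its vector of coefficients, its squared norm is at least $0.97\|w\|^2$. There are three cases.

- If $t$ and $t'$ belong to the same segment, then $\|w\|\ge|t-t'|$.
- If $t=j-a$ and $t'=j+a'$ belong to adjacent segments, then $\|w\|^2\ge(a-a')^2+a'^2\ge(a+a')^2/5$.
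- Otherwise, $\|w\|^2\ge1/2$.

This proves (6).

*Step 2: the map.* Let $\delta_0=1/200$, and let $D(x)$ be the distance from $x$ to the path. Let $t_\star\in[0,T]$ be a time at which this distance is attained. For $D(x)\le4\delta_0$, define

$$\tau(x)=\min\big\{t+6\|x-p(t)\|\ :\ t\in[0,T],\ \|x-p(t)\|\le1/8\big\}.$$

By (6), every feasible $t$ satisfies $|t-t_\star|\le3(\|x-p(t)\|+D(x))$. Hence

$$t+6\|x-p(t)\|\ge t_\star+3\big(\|x-p(t)\|-D(x)\big).$$

It follows that $t_\star\le\tau(x)\le t_\star+6D(x)\le t_\star+1$, and that a minimizer $t$ satisfies $\|x-p(t)\|\le3D(x)$. This minimizer is feasible for every $x'$ within distance $\delta_0$ of $x$. Thus $\tau$ is locally 6-Lipschitz.

Let $\varphi$ equal $1$ on $[0,\delta_0]$ and $-3$ on $[2\delta_0,\infty)$. Let $\psi$ equal $1$ on $[0,2\delta_0]$ and $0$ on $[3\delta_0,\infty)$. Both are affine on the remaining interval. Set

$$F(x)=\psi(D(x))\;p\big(\tau(x)+\varphi(D(x))\big),$$

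with $F(x)=0$ when $D(x)\ge3\delta_0$. Then $\|F\|\le1$, and $F$ is Lipschitz with constant $1/\delta_0+2(6+4/\delta_0)=1812$. Define

$$f(x)=\frac{F(x)-x}{\|F(x)-x\|\vee\delta_0}.$$

This map is $(1813/\delta_0)$-Lipschitz and $\|f\|\le1$. Moreover, $\langle f(x),x\rangle\le0$ when $\|x\|\ge1$. Hence $f$ is admissible.

*Step 3: the points where $\|f\|<1$.* We show that $\|F(x)-x\|\ge\delta_0$, and hence $\|f(x)\|=1$, unless $x$ is within distance $\delta_0$ of $p([T-2,T])$.

- Suppose that $D(x)\le\delta_0$ and $t_\star\le T-2$. Then $F(x)=p(\tau(x)+1)$, and (6) gives $\|F(x)-x\|\ge1/3-\delta_0$.
- Suppose that $D(x)\ge\delta_0$ and that $F(x)$ lies on the path. Then $\|F(x)-x\|\ge\delta_0$. This covers $D(x)\in[\delta_0,2\delta_0]$ and $D(x)\ge3\delta_0$. It also covers $D(x)\in(2\delta_0,3\delta_0)$ with $t_\star\le3$, since then $F(x)\in[0,u_1]$.
- In the remaining case, $D(x)\in(2\delta_0,3\delta_0)$ and $t_\star\in[j,j+1]$ with $3\le j<T$. Then $F(x)$ is in the convex hull of $0,u_1,\dots,u_{j-1}$. Therefore $\langle p(t_\star)-F(x),u_j+u_{j+1}\rangle\ge0.97$, and $\|F(x)-x\|\ge0.485-3\delta_0$.

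*Step 4: the queries.* Consider a simulated run in which the $k$-th query $x_k$ is answered by the same formulas, applied to the shorter path through $u_1,\dots,u_{3k}$. Let $x_{N+1}$ be the output. Then $x_k$ is independent of the $u_j$ with $j\ge3k-2$. By (5), outside an event of probability at most $T^2e^{-d/20000}$,

$$\langle x_k,u_j\rangle\le\|x_k\|/100\qquad\text{for all }k\le N+1,\ j\ge3k-2.$$

Exclude both exceptional events. A point $x$ within distance $1/8$ of $[u_j,u_{j+1}]$ satisfies $\|x\|\le9/8$ and $\langle x,u_j+u_{j+1}\rangle\ge0.74$. Hence $x_k$ is at distance more than $1/8$ from $p([3k-2,T])$.

Consequently, either $F(x_k)=0$ for both the short and the full path, or the two paths give the same $D(x_k)$ and $\tau(x_k)$, with $\tau(x_k)+1\le3k$. In both cases the answers agree. By induction, the simulated run is the true run. Step 3 then gives $\|f(x_{N+1})\|=1$. ∎

### 4.4 Embedding a Lipschitz map in a biased EM model

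We first write $-f$ as a normal derivative. The lemma is a special case of the extension theorem of Wells (1973). Its proof follows the convex interpolation argument of Taylor et al. (2017).

**Lemma 7.** *Let $f$ be admissible. There is $W:\mathbb R^d\times\mathbb R^d\to\mathbb R$, with a $3\ell$-Lipschitz gradient, such that $W(\xi,0)=0$ and $\nabla W(\xi,0)=(0,-f(\xi))$ for all $\xi$.*

*Proof.* For $\xi\in\mathbb R^d$, set $z_\xi=(\xi,0)$ and $g_\xi=(\ell\xi,-f(\xi))$. Define the closed convex function

$$Q(z)=\sup_{\xi}\Big\{\frac\ell2\|\xi\|^2+\langle g_\xi,z-z_\xi\rangle+\frac{\|g_\xi\|^2}{4\ell}\Big\}.$$

At $z=z_{\xi'}-g_{\xi'}/(2\ell)$, the term of index $\xi$ equals

$$\frac\ell2\|\xi'\|^2-\frac{\|g_{\xi'}\|^2}{4\ell}-\frac\ell2\|\xi-\xi'\|^2+\frac{\|g_\xi-g_{\xi'}\|^2}{4\ell}.$$

Since $\|g_\xi-g_{\xi'}\|^2\le2\ell^2\|\xi-\xi'\|^2$, the supremum is attained at $\xi=\xi'$. Thus $g_{\xi'}$ is a subgradient of $Q$ at this point.

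The Moreau envelope $\Psi(z)=\min_{z'}\{Q(z')+\ell\|z-z'\|^2\}$ has a $2\ell$-Lipschitz gradient. By the previous computation, $\Psi(z_\xi)=\ell\|\xi\|^2/2$ and $\nabla\Psi(z_\xi)=g_\xi$. Take $W(\xi,v)=\Psi(\xi,v)-\ell\|\xi\|^2/2$. ∎

Lemma 7 implies

$$\|\nabla W(\xi,v)-(0,-f(\xi))\|\le3\ell\|v\|,\qquad|W(\xi,v)|\le\|v\|+\tfrac32\ell\|v\|^2.\tag{7}$$

Fix a smooth function $\chi:[0,\infty)\to[0,1]$, equal to one on $[0,1]$ and to zero on $[2,\infty)$. For a linear isometry $U:\mathbb R^d\to\mathbb R^{d'}$ and $\varrho\ge1$, define on $\mathbb R^d\times\mathbb R^{d'}$

$$P_0(\xi,w)=\chi(\|w\|/\varrho)\,W(\xi,U^Tw).$$

For $\|w\|\le2\varrho$, (7) gives $|W|\le8\ell\varrho^2$ and $\|\nabla W\|\le7\ell\varrho$. The first two derivatives of the cutoff are $O(\varrho^{-1})$ and $O(\varrho^{-2})$. Hence $\|\nabla^2P_0\|\le c_0$ for a universal constant $c_0\ge1$. Set $c_1=13c_0$ and

$$P(\xi,w)=P_0(\xi,w)+12c_0\varrho^2\sqrt{1+\|w\|^2/\varrho^2}.$$

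The Hessian in $w$ of the added term lies between $0$ and $12c_0I$. It is at least $c_0I$ on the support of $P_0$, because $5^{3/2}<12$. Therefore

$$-c_1\begin{pmatrix}I&0\\0&0\end{pmatrix}\preceq\nabla^2P\preceq c_1I.\tag{8}$$

**Proposition 8.** *Let $\mu,a,\omega>0$, $\nu\in(0,1]$ and $\alpha\ge0$ satisfy*

$$\mu-c_1a\nu\ge1-r,\qquad\bar\mu\overset{\rm def}{=}\mu+\frac{c_1a}\nu<1,\qquad\frac{1+\alpha^2+\omega^2}{2\omega}\le\mathsf K.\tag{9}$$

*Let $0<A'<A_0\overset{\rm def}{=}\sqrt{1+\alpha^2}-\mu\omega/a$. There are $\zeta\in(0,1)$, depending only on $\mu,a,\omega,\nu,\alpha,A'$, and $\vartheta>0$, depending also on $\beta$, with the following property.*

*For every admissible $f$ on $\mathbb R^d$ and every linear isometry $U:\mathbb R^d\to\mathbb R^{d'}$, there are a model in $\mathcal M_{d+d'}$ and a Lipschitz $\beta$-approximation such that, at every $s=(x,y)$ with $\|U^Ty\|\le\zeta\|y\|$:*

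1. *$\widetilde M_i(s)$ is a function of $s$ and $f(x/\vartheta)$, and this function depends neither on $f$ nor on $U$;*
2. *if $\|f(x/\vartheta)\|=1$, then $\|h(s)\|\ge A'\beta$.*

*In this model, the $\pi_i$ are log-concave and $\mathsf C_i(s)\succeq(1-\bar\mu)\Sigma$ for all $s$.*

*Proof.* The constants in $O(\cdot)$ depend only on $\mu,a,\omega,\nu,\alpha$. Set $b=a/\omega$ and $q=d+d'$. Choose $Y$ such that

$$\mu Y\ge b\big(1+\sqrt{1+\alpha^2}\big),\qquad\varrho\overset{\rm def}{=}\omega Y/\nu\ge1.$$

*Step 1: the metric.* Define $J(x,y)=(x-\alpha U^Ty,\ \omega y)$ and $B_0=J^TJ$. Then

$$J^{-1}(\xi,w)=\big(\xi+\alpha U^Tw/\omega,\ w/\omega\big).$$

On the vectors $(x,Uv)$, the matrix $B_0$ acts on the pair $(x,v)$ as

$$\begin{pmatrix}1&-\alpha\\-\alpha&\alpha^2+\omega^2\end{pmatrix}.$$

On the orthogonal complement, it acts as $\omega^2I$. The characteristic polynomial of the displayed matrix equals $-\alpha^2\omega^2\le0$ at $\omega^2$, so $\omega^2$ lies between its two eigenvalues. From the trace and the determinant, the condition number $\kappa_0$ of $B_0$ satisfies

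$$\frac{\kappa_0+1}{2\sqrt{\kappa_0}}=\frac{1+\alpha^2+\omega^2}{2\omega}.$$

By (9), $\kappa_0\le\kappa$. The inequality between arithmetic and geometric means also gives $\sqrt{1+\alpha^2}\le\mathsf K\le\sqrt\kappa$.

*Step 2: an ideal mean field.* With $(\xi,w)=Js$, define

$$V_0(s)=\frac\mu2\|Js\|^2+a\nu P(\xi,w/\nu),\qquad h_0=-B_0^{-1}\nabla V_0.$$

By (8) and (9),

$$(1-r)B_0\preceq\nabla^2V_0\preceq\bar\mu B_0.\tag{10}$$

Writing $\nabla_1P$ and $\nabla_2P$ for the two blocks of $\nabla P$, we have

$$h_0(s)=-\mu s-aJ^{-1}\big(\nu\nabla_1P,\nabla_2P\big)(\xi,\varrho y/Y).$$

Set $\chi_y=\chi(\|y\|/Y)$ and $m(y)=12c_0\varrho\,y/\sqrt{Y^2+\|y\|^2}$. Define

$$g(s)=\big(-\mu x+\alpha b\chi_yf(x),\ \ -\mu y-b\,m(y)\big).$$

The field $g$ is Lipschitz and does not involve $U$.

Assume that $\|U^Ty\|\le\zeta\|y\|$. If $\|y\|\le2Y$, then $\|\xi-x\|\le2\alpha Y\zeta$ and $\|U^T(\varrho y/Y)\|\le2\varrho\zeta$. By (7),

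$$\nabla P_0(\xi,\varrho y/Y)=\big(0,-\chi_yUf(x)\big)+O(\zeta).$$

If $\|y\|>2Y$, then $\nabla P_0$ and $\chi_y$ both vanish, so the same relation holds. The gradient of $P-P_0$ at this point is $(0,m(y))$, and $U^Tm(y)=O(\zeta)$. Therefore

$$h_0(s)=g(s)+\big(0,\,b\chi_yUf(x)\big)+O(\zeta).\tag{11}$$

Assume in addition that $\|f(x)\|=1$. We claim that

$$\|h_0(s)\|\ge b\sqrt{1+\alpha^2}-\mu-O(\zeta)=bA_0-O(\zeta).\tag{12}$$

If $\|y\|\le Y$, then $\chi_y=1$. Take the scalar product of (11) with the unit vector $(\alpha f(x),Uf(x))/\sqrt{1+\alpha^2}$. Since $\langle f(x),x\rangle\le1$ and $U^T(\mu y+b\,m(y))=O(\zeta)$, this gives (12).

If $\|y\|>Y$, note that $m(y)$ is a positive multiple of $y$. The second block of (11) thus has norm at least $\mu Y-b-O(\zeta)$, and (12) follows from the choice of $Y$.

*Step 3: a latent variable model.* Let $\Phi(s)=\|s\|_{B_0}^2/2-V_0(s)$. By (10), its Hessian lies between $(1-\bar\mu)B_0$ and $rB_0$. The conjugate function

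$$\Phi^*(z)=\sup_s\{\langle z,s\rangle_{B_0}-\Phi(s)\}$$

therefore has a Hessian between $B_0/r$ and $B_0/(1-\bar\mu)$. For $\lambda>0$, take $\Sigma=(\lambda B_0)^{-1}$ and, for all $i$,

$$\pi_i(z)\propto\exp\Big(-\lambda\big(\Phi^*(z)-\tfrac12\|z\|_{B_0}^2\big)\Big).$$

This function is strongly log-concave, hence bounded. Once scaled to be at most one, it is the likelihood of a binary observation.

Under $\theta=s$, the posterior density is proportional to $e^{-E_s}$, where

$$E_s(z)=\lambda\big(\Phi^*(z)-\langle z,s\rangle_{B_0}\big).$$

Its mode is $z_s=B_0^{-1}\nabla\Phi(s)=s+h_0(s)$.

If a density $e^{-E}$ satisfies $0\prec Q_1\preceq\nabla^2E\preceq Q_2$ for constant matrices $Q_1,Q_2$, then its covariance lies between $Q_2^{-1}$ and $Q_1^{-1}$. These are the Cramér–Rao inequality and the inequality of Brascamp and Lieb (1976). Here they give

$$(1-\bar\mu)\Sigma\preceq\mathsf C_i(s)\preceq r\Sigma.$$

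An integration by parts under the posterior yields

$$q=\mathbb E\langle Z-z_s,\nabla E_s(Z)\rangle\ge\frac\lambda r\,\mathbb E\|Z-z_s\|^2_{B_0}.$$

For $\lambda$ large enough, the mean field of the model thus satisfies $\sup_s\|h(s)-h_0(s)\|\le\zeta$.

*Step 4: the approximation.* By (11), there is a constant $c_2\ge1$, depending only on $\mu,a,\omega,\nu,\alpha$, such that

$$\|g(s)-h(s)\|\le\beta_0\overset{\rm def}{=}b+c_2\zeta\qquad\text{whenever }\|U^Ty\|\le\zeta\|y\|.$$

Let $\Pi$ be the projection onto the centered ball of radius $\beta_0$, and set

$$\widetilde M_i(s)=M_i(s)+\Pi\big(g(s)-h(s)\big).$$

This is a Lipschitz $\beta_0$-approximation. It equals $s+g(s)$ whenever $\|U^Ty\|\le\zeta\|y\|$. By (12), for $\zeta$ small enough, $\|h(s)\|\ge A'\beta_0$ at each such point with $\|f(x)\|=1$. Moreover,

$$\|h(0)\|\le b\sqrt{1+\alpha^2}+\zeta\le\sqrt\kappa\,\beta_0.$$

Finally, multiply the latent variables and the parameter by $\vartheta=\beta/\beta_0$. This replaces $h$ with $\vartheta h(\cdot/\vartheta)$, and similarly for $\widetilde M_i$. It preserves the condition number of $\Sigma$ and the inequalities between $\mathsf C_i$ and $\Sigma$. All the claims follow. ∎

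### 4.5 Proof of Theorem 2, item 2, and of Corollary 3

*The reduction.* Take parameters satisfying (9), and let $0<A<A'<A_0$. Let $\zeta$ and $\vartheta$ be given by Proposition 8. For $q$ large, set

$$d=\Big\lfloor\frac q{1+24/\zeta^2}\Big\rfloor,\qquad d'=q-d,\qquad N=\lfloor e^{d/50000}\rfloor.$$

Draw $f$ as in Lemma 6, and draw $U$ uniformly and independently of $f$. The unit sphere of $\mathbb R^d$ has a $1/2$-net with at most $5^d$ points. Applying (5) to the images of these points by $U$ gives, for every fixed $y$,

$$\mathbb P\big(\|U^Ty\|>\zeta\|y\|\big)\le5^de^{-\zeta^2d'/8}\le e^{-d}.\tag{13}$$

Consider an algorithm making at most $N$ calls. Simulate it by answering every call with the function in item 1 of Proposition 8. The simulation uses at most $N$ evaluations of $f$, and it is independent of $U$.

By (13), with probability at least $1-(N+1)e^{-d}$, all its query points and its output satisfy $\|U^Ty\|\le\zeta\|y\|$. On this event, it coincides with the true run on the model built from $(f,U)$. Lemma 6 and item 2 of Proposition 8 then give $\|h(\widehat S)\|\ge A'\beta$ with probability at least

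$$1-(N+1)e^{-d}-18(N+1)^2e^{-d/20000}.$$

By averaging, the same bound holds for some fixed pair $(f,U)$. It tends to one as $q\to\infty$, so $\mathbb E\|h(\widehat S)\|^2>A^2\beta^2$ for all large $q$. Hence $N_q(A)\ge e^{cq}$ for every $A<A_0$. It remains to choose the parameters. Set $C=48c_1$.

*First choice: the sharp constant.* Let $\delta=4c_1\sqrt{1-r}$. We may assume that $\delta<1$, since otherwise the first term in $A_-$ is negative. Take

$$\omega=\mathsf K,\qquad\alpha=\sqrt{\mathsf K^2-1},\qquad\nu=\frac\delta{2c_1},\qquad a=\frac{\delta}{8c_1^2},\qquad\mu=\delta a.\tag{14}$$

Then $\mu-c_1a\nu=\mu/2=1-r$ and $\bar\mu=\mu+1/4<1$. The last condition in (9) is an equality. We obtain

$$A_0=(1-\delta)\mathsf K\ge\big(1-C\sqrt{1-r}\big)\mathsf K.$$

*Second choice: any contraction rate.* Take

$$\nu=1,\qquad\mu=1-\frac r2,\qquad a=\frac r{4c_1},\qquad\alpha=\frac{a\sqrt\kappa}6,\qquad\omega=\frac{a\alpha}2.$$

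Note that $\alpha/2=r\sqrt\kappa/C$. If $\alpha<1$, every $A<\alpha/2$ is covered by item 4. Suppose that $\alpha\ge1$. We have $\mu-c_1a=1-3r/4$ and $\bar\mu=1-r/4$. Since $\omega\le\alpha$,

$$\frac{1+\alpha^2+\omega^2}{2\omega}\le\frac{3\alpha}a=\frac{\sqrt\kappa}2\le\mathsf K.$$

Thus (9) holds, and $A_0\ge\alpha-\omega/a=r\sqrt\kappa/C$. This proves item 2.

*Corollary 3.* Choose $\delta\in(0,1)$ such that $(1-\delta)\mathsf K>A$, and take the parameters (14). Multiplying $\mu$ and $a$ by a common factor does not change $A_0$. Choose this factor in $(0,1]$ so that $\bar\mu\le(L-1)/\sqrt\kappa$, and then set $r=1-\mu/2$. Condition (9) holds, so the reduction applies.

Since $(1-\bar\mu)\Sigma\preceq\mathsf C_i\preceq\Sigma$, the matrix $I-\mathsf C_iB$ has operator norm at most $\bar\mu$ for $\|\cdot\|_B$. Its Euclidean operator norm is therefore at most $\sqrt\kappa\,\bar\mu\le L-1$, and each $M_i$ is $L$-Lipschitz. ∎

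## References

[P] *Perturbed FIEM*. Section 4 of a manuscript on Fast Incremental EM (Theorem 16, Propositions 17 and 18).

Ajalloeian, A., Stich, S. U. (2020). On the convergence of SGD with biased gradients. arXiv:2008.00051.

Babichenko, Y. (2016). Query complexity of approximate Nash equilibria. *J. ACM* 63.

Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*, Cambridge University Press.

Brascamp, H. J., Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

Delyon, B., Lavielle, M., Moulines, E. (1999). Convergence of a stochastic approximation version of the EM algorithm. *Ann. Statist.* 27.

Dempster, A. P., Laird, N. M., Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. B* 39.

Dieuleveut, A., Fort, G., Moulines, E., Wai, H.-T. (2023). Stochastic approximation beyond gradient for signal processing and machine learning. arXiv:2302.11147.

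Fort, G., Gach, P., Moulines, E. (2021). Fast Incremental Expectation Maximization for finite-sum optimization: nonasymptotic convergence. *Stat. Comput.* 31. arXiv:2012.14670.

Fort, G., Moulines, E. (2023). Stochastic variable metric proximal gradient with variance reduction for non-convex composite optimization. arXiv:2301.00631.

Fort, G., Moulines, E., Wai, H.-T. (2020). A stochastic path-integrated differential estimator expectation maximization algorithm. *NeurIPS*. arXiv:2012.01929.

Hirsch, M. D., Papadimitriou, C. H., Vavasis, S. A. (1989). Exponential lower bounds for finding Brouwer fixed points. *J. Complexity* 5.

Karimi, B., Miasojedow, B., Moulines, E., Wai, H.-T. (2019a). Non-asymptotic analysis of biased stochastic approximation scheme. *COLT*.

Karimi, B., Wai, H.-T., Moulines, E., Lavielle, M. (2019b). On the global convergence of (fast) incremental expectation maximization methods. *NeurIPS*. arXiv:1910.12521.

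Lin, P. K., Sternfeld, Y. (1985). Convex sets with the Lipschitz fixed point property are compact. *Proc. Amer. Math. Soc.* 93.

Reddi, S. J., Sra, S., Póczos, B., Smola, A. (2016). Fast incremental method for smooth nonconvex optimization. *IEEE CDC*.

Rubinstein, A. (2016). Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*.

Shyam, A., Bullins, B. (2026). On the limits of biased derivative information for nonconvex stochastic optimization. arXiv:2606.19553.

Tadić, V. B., Doucet, A. (2017). Asymptotic bias of stochastic gradient search. *Ann. Appl. Probab.* 27.

Taylor, A. B., Hendrickx, J. M., Glineur, F. (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161.

Wells, J. C. (1973). Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.* 8.
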